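# The Cost of Prediction in Noisy-OR Models with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-variable experiments and passive observations identify a noisy-OR causal model even when its disturbances are arbitrarily dependent. We ask how much of such data is needed to predict the effect of an intervention that was never performed. For $n$ variables of bounded in-degree and a fixed accuracy, all link probabilities can be learned from $O(\log n)$ samples per experiment. Prediction is far more expensive, and its cost depends on signs. When all causes are generative, polynomially many samples predict the effect of switching variables on, but switching them off requires $\exp(\Theta(n^{1/3}))$ samples in the worst case. Negative causes, which leave identifiability unchanged, raise the cost to $\exp(\Theta(n))$. Both lower bounds hold for an intervention on two variables, with known links and at most two parents per variable.

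## 1 INTRODUCTION

A causal model is usually built to answer questions about actions that have not been tried. One can perturb the parts of a system one at a time, but the combinations are too many to test. Without restrictions on the mechanisms, latent confounding makes it impossible to infer the effects of combinations from those of their parts.

For binary variables, Hyttinen et al. (2011) found a restriction that suffices. Each variable is a noisy-OR of its parents and a disturbance, and the disturbances have an arbitrary joint distribution. Their identification proof first recovers the link probabilities from experiments, and then inverts a $2^n\times 2^n$ matrix to recover the disturbance distribution. It extends with little change to negative causes. Later work has treated identification under structured confounding from passive data (Feng and Chen, 2021), and joint effects in continuous models with Gaussian disturbances (Saengkyongam and Silva, 2020).

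These results do not say how much data a prediction requires. Hyttinen et al. observed in simulations that the disturbance distribution is estimated much less accurately than the links. But a prediction is a single number, and one might hope to obtain it without estimating $2^n$ probabilities. In an acyclic linear model, for example, the joint effect of two variables on a third is a simple function of three total effects, however large the system is.

General finite-sample guarantees for confounded models assume that the confounded components are small (Acharya et al., 2018; Bhattacharyya et al., 2020), whereas here all variables may lie in one component. Schulman and Srivastava (2016) showed that nonparametric identification from passive data can have condition number $\Omega(\exp(n^{0.49}))$; see also Gordon et al. (2021). That result concerns numerical sensitivity in a different model class, and gives no sample bound for noisy-OR models with experiments.

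The technically closest work is on *population recovery*, the estimation of a distribution on $\{0,1\}^n$ from corrupted samples. Under independent symmetric bit flips, estimating the probability of one string to accuracy $\varepsilon$ takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\varepsilon)))$ samples (Polyanskiy et al., 2017; De et al., 2020). For one-sided noise, Flammia and O'Donnell (2021) obtain a dimension-free bound for the string that the noise leaves unchanged. We will need the opposite string, and more general functions of the distribution. For lower bounds, these functions must moreover be computed by the noisy network itself.

| Task | Generative causes | Negative causes allowed |
|---|---|---|
| Learn all links | $O(\varepsilon^{-2}\log(n/\varepsilon))$ | $O(\varepsilon^{-2}\log(n/\varepsilon))$ |
| Predict after setting variables to 1 | $O(n^2\varepsilon^{-2}\log(n/\varepsilon))$ | $\exp(\Theta(n))$ |
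| Predict after any intervention | $\exp(\Theta(n^{1/3}\log^{2/3}(1/\varepsilon)))$ | $\exp(\Theta(n))$ |

Table 1: Worst-case samples per data set for accuracy $e^{-n}\le\varepsilon\le 1/5$, using passive data and single-variable experiments. The model class is that of Definition 1, with fixed $d\ge2$, $\beta\ge0.9$ and $\eta\le1/2$.

Here we establish the bounds in Table 1. Section 2 defines the model and the prediction problem. Section 3 shows that the links are cheap to learn. Section 4 gives prediction algorithms, and Section 5 proves the matching lower bound for generative causes. In Section 6 we show that negative causes allow the confounding to encrypt the answer, so that exponentially many samples are necessary.

## 2 NOISY-OR MODEL AND PREDICTION PROBLEM

We use the model of Hyttinen et al. (2011), including its extension to negative causes. The binary variables $X=(X_1,\dots,X_n)$ are the nodes of a directed acyclic graph and obey

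$$X_j := E_j\vee\bigvee_{i\in \mathrm{Pa}(j)}(B_{ij}\wedge \widetilde X_{ij}). \tag{1}$$

Each edge has a parameter $b_{ij}\in(-1,1)\setminus\{0\}$, and $b_{ij}=0$ denotes an absent edge. For a *generative* cause, $b_{ij}>0$ and $\widetilde X_{ij}=X_i$. For a *negative* cause, $b_{ij}<0$ and $\widetilde X_{ij}=1-X_i$. A link is *open* if $B_{ij}=1$, which has probability $|b_{ij}|$. The links are independent of each other and of the disturbance vector $E$, whose coordinates may be arbitrarily dependent. An intervention replaces some of the equations (1) by assignments, and is written after a double bar.

**Definition 1** *For $d\ge1$ and $\beta,\eta\in(0,1)$, the class $\mathcal M_n(d,\beta,\eta)$ consists of the models (1) with at most $d$ parents per variable, all $|b_{ij}|\le\beta$, and all $P(E_j=0)\ge\eta$. A model is* generative *if all $b_{ij}\ge0$.*

Some condition on $E$ is needed, since links into a variable that is always on cannot be detected. Ours restricts only the individual marginals.

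An *experiment* on a set $I$ assigns independent fair bits to the variables $X_I$. A set of experiments satisfies the *pair condition* if, for every ordered pair $i\ne j$, one of them has $i\in I$ and $j\notin I$. The $n$ single-variable experiments are the main example.

**Definition 2** *A procedure* predicts to accuracy $\varepsilon$ *on a model class if, given $A$, $x_A$ and $j\notin A$, it estimates $P(X_j=1\,\|\,X_A=x_A)$ within $\varepsilon$ with probability at least $2/3$, for every model in the class.*

The procedures may know $d,\beta,\eta$. Positive constants $c,C$ depend only on these three numbers and may change from line to line. We write TV for total variation distance.

Put $q=(1-\beta)^d$, $\Lambda=-\log(1-\beta)$ and $\theta_{ij}=-\operatorname{sgn}(b_{ij})\log(1-|b_{ij}|)$. Let $\theta_j$ be the vector $(\theta_{ij})_i$. The probability that no link switches on $X_j$ in configuration $x$ is

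$$q_j(x)=\prod_{i\in\mathrm{Pa}(j)}(1-|b_{ij}|)^{\widetilde x_{ij}}=c_j\,e^{-\theta_j\cdot x}, \tag{2}$$

where $c_j=q_j(0)$. Note that $q\le q_j(x)\le1$ and $|\theta_{ij}|\le\Lambda$.

## 3 LEARNING THE LINKS

The ID and EC algorithms of Hyttinen et al. (2011) block indirect paths by conditioning on intermediate variables being zero. In our class this event can be exponentially rare, or impossible. We avoid it in three steps. First we derive a moment equation that requires only the child to be zero. We then show that its solution is stable, and finally solve it on a sample. The equation has the form used for multiplicative models by Robins (1994) and Mullahy (1997).

**Step 1.** For each $i\ne j$, fix an experiment with $i\in I$ and $j\notin I$. Call $t\in[-\Lambda,\Lambda]^n$ a *candidate* for $\theta_j$ if $t_j=0$ and $t$ has at most $d$ nonzero entries. In the chosen experiment define

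$$m_{ij}(t)=\mathbb E\big[(2X_i-1)(1-X_j)\,e^{t\cdot X}\big].$$

Let $Y$ be the configuration obtained from the same links, disturbances and randomized values when $X_j$ is also forced to 0. If $y_j=0$, then $X=y$ exactly when $Y=y$ and the right-hand side of the $j$th equation vanishes at $y$. The links into $X_j$ are independent of $(E,Y)$, so

$$P(X=y)=q_j(y)\,P(E_j=0,\,Y=y).$$

Let $Y^0,Y^1$ be the versions of $Y$ in which $X_i$ is assigned 0 and 1. With $\delta=t-\theta_j$, Equation 2 gives

$$m_{ij}(t)=\frac{c_j}{2}\,\mathbb E\Big[(1-E_j)\big(e^{\delta\cdot Y^1}-e^{\delta\cdot Y^0}\big)\Big]. \tag{3}$$

In particular, $m_{ij}(\theta_j)=0$.

**Step 2.** Suppose $\delta\neq0$. List its support $i_1,\dots,i_s$ in causal order, where $s\le2d$. Choose $u$ to maximize $3^u|\delta_{i_u}|$, and put $i=i_u$. Then

$$\sum_{v>u}|\delta_{i_v}|\le\tfrac12|\delta_i|\qquad\text{and}\qquad|\delta_i|\ge9^{-d}\|\delta\|_\infty .$$

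The configurations $Y^0$ and $Y^1$ agree on all variables preceding $i$. Hence $\delta\cdot(Y^1-Y^0)$ always has the sign of $\delta_i$ and modulus at least $|\delta_i|/2$. Both exponentials in (3) are at least $e^{-2d\Lambda}=q^2$. The mean value theorem now yields

$$\max_{i\ne j}|m_{ij}(t)|\ge\kappa\,\|t-\theta_j\|_\infty,\qquad \kappa=\tfrac14\,\eta\, q^3\,9^{-d}. \tag{4}$$

**Step 3.** Consider the candidates whose entries are multiples of a small number $h$. There are at most $(n(2\Lambda/h+1))^d$ of them. The integrand defining $m_{ij}$ is bounded by $1/q$. By Hoeffding's inequality and a union bound, $Ch^{-2}\log(n/h)$ samples per experiment put all their empirical moments $\hat m_{ij}(t)$ within $h$ of the true moments, with probability at least 0.9. Assume this event.

Let $\hat\theta_j$ minimize $\max_i|\hat m_{ij}(t)|$ on this grid. Rounding $\theta_j$ towards zero gives a grid point whose true moments are at most $dh/q$ in modulus. Therefore (4) implies

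$$\kappa\,\|\hat\theta_j-\theta_j\|_\infty\le(d/q+2)h.$$

For a target accuracy $\xi$, choose $h=c\xi$ so that $\|\hat\theta_j-\theta_j\|_\infty\le\xi/2$. The map $\theta_{ij}\mapsto b_{ij}$ is 1-Lipschitz, so the corresponding link estimates also have error at most $\xi/2$. Finally, replace by zero every estimate of modulus at most $\xi/2$. This removes all false edges and wrong signs, and proves the following.

**Theorem 1** *Let $0<\xi<1/2$, and let the experiments satisfy the pair condition. For every model in $\mathcal M_n(d,\beta,\eta)$, $C\xi^{-2}\log(n/\xi)$ samples per experiment give estimates $\hat b_{ij}\in[-\beta,\beta]$ such that, with probability at least 0.9, all $|\hat b_{ij}-b_{ij}|\le\xi$ and every nonzero $\hat b_{ij}$ belongs to a true edge of the same sign.*

Neither the causal order nor a lower bound on the link strengths is required. Below we condition on the success of this estimator. The estimated graph is then a subgraph of the true one. Moreover, link vectors $B$ and $\hat B$ drawn with parameters $b$ and $\hat b$ can be coupled so that

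$$P(B\ne\hat B)\le dn\xi. \tag{5}$$

## 4 PREDICTION

**Switching variables on.** Suppose the model is generative and the intervention sets all of $X_A$ to 1. Take a passive sample, and let $O$ be the set of variables that are off in it. Keep the links and disturbances fixed and apply the intervention. By monotonicity, the new configuration $X'$ equals 1 outside $O\setminus A$.

For $k\in O$, we know that $E_k=0$ and that all links into $k$ from outside $O$ are closed. Thus

$$X'_k=\bigvee_{i\in\mathrm{Pa}(k)\cap O}(B_{ik}\wedge X'_i)\qquad(k\in O\setminus A). \tag{6}$$

The event that the passive sample has zero set $O$ does not involve the links leaving variables in $O$. We may therefore draw those links afresh, and (6) turns each passive sample into an exact interventional sample. By (5), using $\hat b$ changes its distribution by at most $dn\xi$ in TV. Taking $\xi=\varepsilon/(2dn)$ and averaging gives:

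**Theorem 2** *For generative models in $\mathcal M_n(d,\beta,\eta)$, interventions that only set variables to 1 can be predicted to accuracy $\varepsilon\le 1/5$ from passive data and experiments satisfying the pair condition, with $Cn^2\varepsilon^{-2}\log(n/\varepsilon)$ samples per data set.*

**General interventions.** Switching a cause off is different. If its child was on, the sample does not tell us whether the child's disturbance would have kept it on. We proceed in four steps: we reduce the prediction to a function of $E$, turn passive samples into uniformly corrupted copies of $E$, invert the corruption, and bound the error.

**Step 1.** For a fixed link vector $B$, the value of $X_j$ under the intervention is a Boolean function $g_B(E)$. The required probability is $\mathbb E\,g_B(E)$, with $B$ independent of $E$.

For generative models, $g_B$ has the open-path description familiar from influence propagation (Kempe et al., 2003). Let $R$ consist of $j$ and all variables that reach $j$ along an open directed path avoiding $A$. If an open link enters $R$ from a variable set to 1, then $g_B\equiv1$. Otherwise

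$$g_B(E)=\bigvee_{k\in R}E_k. \tag{7}$$

**Step 2.** A passive sample $X$ is a copy of $E$ in which some zeros have been overwritten by ones, at rates that depend on the parents. We can remove this dependence by adding noise. Given $X$, keep each zero coordinate $k$ independently with probability $q/q_k(X)$, and otherwise change it to 1. Call the result $Z$.

Conditional on $E$ and on all coordinates of $X$ and $Z$ preceding $k$ in the causal order, the probability that $Z_k=0$ is

$$(1-E_k)\,q_k(X)\cdot\frac{q}{q_k(X)}=(1-E_k)\,q. \tag{8}$$

So the $Z_k$ are independent given $E$, and their conditional law no longer involves the graph.

Let $\hat Z$ be obtained in the same way from the estimated functions $\hat q_k$. Since $|\hat q_k-q_k|\le d\xi$ and both are at least $q$, there is a coupling with

$$P(Z\ne\hat Z)\le dn\xi/q. \tag{9}$$

**Step 3.** For each function $g$ arising in Step 1 we construct a real score $\psi_g$ with

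$$\big|\mathbb E[\psi_g(Z)\mid E]-g(E)\big|\le\varepsilon/4,\qquad|\psi_g|\le H. \tag{10}$$

For arbitrary $g$, put $\chi(0,z)=(1-z)/q$ and $\chi(1,z)=1-\chi(0,z)$. By (8), the score

$$\psi_g(z)=\sum_{e\in\{0,1\}^n}g(e)\prod_k\chi(e_k,z_k)$$

is unbiased, and (10) holds with $H=(2/q)^n$.

For the function (7) we can do much better. We use the short-arc method from trace reconstruction and population recovery (Nazarov and Peres, 2017; Polyanskiy et al., 2017; De et al., 2020). For $|t|\le\pi$ define

$$\phi_t(1)=e^{\mathrm it},\qquad \phi_t(0)=\frac{1-(1-q)e^{\mathrm it}}{q}.$$

By (8), $\prod_{k\in R}\phi_t(Z_k)$ has conditional mean $e^{\mathrm itW}$, where $W=\sum_{k\in R}E_k$. Also

$$|\phi_t(0)|^2=1+\frac{2(1-q)(1-\cos t)}{q^2}\le e^{t^2/q^2}.$$

Put $\gamma=\varepsilon/4$ and $a=1+(n/\log(1/\gamma))^{1/3}$. Let $\rho(t)=\gamma^{1-a}$ for $|t|\le\pi/a$, and $\rho(t)=\gamma$ elsewhere, so that $\log\rho$ has mean zero. The outer function

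$$F(w)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm it}+w}{e^{\mathrm it}-w}\log\rho(t)\,dt\Big)$$

is bounded and analytic in the unit disc. It satisfies $F(0)=1$ and has boundary modulus $\rho$ almost everywhere. By the mean value property, the average of $F(e^{\mathrm it})e^{\mathrm itW}$ over the circle is 1 if $W=0$, and 0 if $W\ge1$. Discarding $|t|>\pi/a$ changes this average by at most $\gamma$. Hence

$$\psi_g(z)=1-\operatorname{Re}\frac1{2\pi}\int_{-\pi/a}^{\pi/a}F(e^{\mathrm it})\prod_{k\in R}\phi_t(z_k)\,dt$$

satisfies (10) with

$$H=1+\gamma^{1-a}\exp\Big(\frac{\pi^2n}{2q^2a^2}\Big)\le\exp\big(Cn^{1/3}\log^{2/3}(1/\varepsilon)\big).$$

For $g\equiv1$ we take $\psi_g\equiv1$.

**Step 4.** Algorithm 1 combines these ingredients.

---

**Algorithm 1** Prediction without estimating the disturbance distribution.

1. Estimate the links from the experiments, using Theorem 1 with $\xi=\varepsilon q/(12Hdn)$.
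2. For each passive sample, form $\hat Z$, draw an independent link vector $\hat B$, and compute $\psi_{g_{\hat B}}(\hat Z)$.
3. Return the average of these scores.

---

By (5), (9) and (10), each score has bias at most

$$\varepsilon/4+dn\xi+2Hdn\xi/q\le\varepsilon/2 .$$

Given $\hat b$, the scores are independent and bounded by $H$. With $CH^2/\varepsilon^2$ passive samples, their average is within $\varepsilon/2$ of its mean with probability at least 0.9. Including link estimation, $C(Hn/\varepsilon)^2\log(Hn/\varepsilon)$ samples per data set suffice. Substituting the two values of $H$, we obtain:

**Theorem 3** *Let $e^{-n}\le\varepsilon\le1/5$. From passive data and experiments satisfying the pair condition, Algorithm 1 predicts to accuracy $\varepsilon$ on $\mathcal M_n(d,\beta,\eta)$ with $\exp(Cn)$ samples per data set. On the generative models, $\exp(Cn^{1/3}\log^{2/3}(1/\varepsilon))$ samples per data set suffice.*

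## 5 LOWER BOUND FOR GENERATIVE CAUSES

We now show that the generative bound is optimal up to the constant in the exponent. First we arrange for two variables to mask the disturbances of many others. Second, we find two disturbance distributions that look alike under the mask. Third, we build a linear-size network that separates them once the mask is lifted. The last step supplies the dependence on $\varepsilon$.

**Step 1.** The model has two parentless *masks* $X_1,X_2$, a set of *inputs*, and a *readout network*. Each input has both masks as its parents, with link probability 0.9. Readout variables have zero disturbances, and their parents are inputs or other readout variables. One of them, $X_n$, is the output. Let $f(e)$ be the probability that the output is on when the inputs equal $e$. Isolated variables with zero disturbances are added as needed to reach a total of $n$.

For a distribution $\nu$ on input vectors, generate the disturbances by a fair coin. On heads, $E_1=E_2=1$ and the input disturbances are drawn from $\nu$. On tails, all disturbances are zero. Every $P(E_k=0)$ is then at least $1/2$, and

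$$P(X_n=1\,\|\,X_1=X_2=0)=\tfrac12\,\mathbb E_\nu f+\tfrac12f(0).$$

Let $\nu^*$ be the law of a draw from $\nu$ after each coordinate is independently overwritten by 1 with probability 0.9. Consider any intervention, possibly empty, that does not set both masks to 0. On heads at least one mask is on, so the whole sample can be simulated from one draw of $\nu^*$. A second active mask only adds further overwriting. On tails the sample does not depend on $\nu$.

Two choices $\nu_0,\nu_1$ therefore give samples within distance $\tau=\mathrm{TV}(\nu_0^*,\nu_1^*)$. Coupling one sample at a time, the records of $N$ samples are within distance $N\tau$, even if the interventions are chosen adaptively. If the two predictions differ by more than $2\varepsilon$, a successful procedure distinguishes the models with probability at least $2/3$ under each. This forces $N\tau\ge1/3$. Thus

$$|\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f|>4\varepsilon\quad\Longrightarrow\quad N\ge\frac1{3\tau}. \tag{11}$$

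**Step 2.** For all sufficiently large $m$, we construct distributions $\sigma_0,\sigma_1$ on $\{0,1\}^m$ with

$$\sigma_0(0)\ge0.98,\qquad\sigma_1(0)=0,\qquad\mathrm{TV}(\sigma_0^*,\sigma_1^*)\le e^{-cm^{1/3}}. \tag{12}$$

The weights come from the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2013). Put

$$K=350,\qquad v=\big\lfloor(m/(368K^2))^{1/3}\big\rfloor,\qquad u=v-1.$$

Let $S=\{0,1\}\cup\{Ka^2:1\le a\le u\}$, which is a subset of $[0,m/2]$. For $k\in S$ define

$$\Delta_k=(-1)^{v}K^u(u!)^2\prod_{l\in S\setminus\{k\}}\frac1{k-l}.$$

These are the coefficients of a divided difference of order $v$, scaled so that $\Delta_0=1$. In particular, they sum to zero. Direct evaluation gives $\Delta_1<0$ and

$$|\Delta_{Ka^2}|=\frac{2\,(u!)^2}{(Ka^2-1)(u-a)!\,(u+a)!}\le\frac4{Ka^2}.$$

The positive and negative parts of $\Delta$ thus have a common total mass between 1 and $1+7/K=1.02$. Normalize them, and let $\sigma_0$ and $\sigma_1$, respectively, be the permutation-invariant distributions whose numbers of ones have these laws. The first two claims of (12) follow.

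For the third claim it suffices to overwrite with probability $1/3$, since further overwriting cannot increase the distance. For $|t|\le\pi$, let $\ell(t)=\log(\frac23+\frac13e^{\mathrm it})$, using the principal logarithm. If a vector has $k$ ones, its number of ones after overwriting has characteristic function $G_t(k)$, where

$$G_t(y)=\exp\big(\mathrm ity+(m-y)\ell(t)\big).$$

We have $\ell(0)=0$ and $|\ell'|\le1$, so $|\mathrm it-\ell(t)|\le2|t|$. Furthermore,

$$\operatorname{Re}\ell(t)=\tfrac12\log\big(1-\tfrac89\sin^2(t/2)\big)\le-t^2/23.$$

On $0\le y\le m/2$, the $v$th derivative of $G_t$ is consequently bounded by $(2|t|)^ve^{-mt^2/46}$. By the Hermite–Genocchi formula, a divided difference of order $v$ is an average of the $v$th derivative, divided by $v!$. Maximizing over $t$ then gives

$$\Big|\sum_{k\in S}\Delta_kG_t(k)\Big|\le(2Kv|t|)^ve^{-mt^2/46}\le\Big(\frac{92K^2v^3}{m}\Big)^{v/2}\le2^{-v}.$$

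By Fourier inversion, the two laws of the number of ones after overwriting differ by at most $2^{-v}$ at each point. By permutation invariance, the laws of the vectors are within distance $(m+1)2^{-v}$. This proves (12).

**Step 3.** The readout must detect even a single active input. A binary tree would lose the signal along its path, so we first spread the signal over many paths and then collect them. The analysis is a series-parallel recursion in the manner of Moore and Shannon (1956).

Let $m=3^h$, and give every link probability 0.9. For $0\le l\le h$, layer $l$ has variables $[x|y]$ indexed by strings $x\in\{0,1\}^l$ and $y\in\{0,1,2\}^{h-l}$. Layer 0 consists of the inputs.

For $z\in\{0,1\}$, the variable $[xz|y]$ has two parents. One is $[x|2y]$. The other is a private auxiliary variable whose parents are $[x|0y]$ and $[x|1y]$.

Write $\langle x\rangle$ for the variable of layer $h$ with binary index $x$. For each shorter binary string $x$, add a variable $\langle x\rangle$ with parents $\langle x0\rangle$ and $\langle x1\rangle$. The empty string indexes the output. The number of readout variables is at most

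$$2\sum_{l=1}^h2^l3^{h-l}+2^h\le5m.$$

Fix an input, and let $y_l$ be its ternary index with the first $l$ symbols removed. Let $\pi_l$ be the probability of an open path from $[x|y_l]$ to $\langle x\rangle$. It is the same for every $x$ of length $l$, and $\pi_h=1$.

For each $z\in\{0,1\}$ there is a route through $[xz|y_{l+1}]$ and $\langle xz\rangle$, which needs at most three further open links. The two routes depend on disjoint sets of links. Therefore

$$\pi_l\ge1-(1-0.729\,\pi_{l+1})^2 .$$

Since $1-(1-0.729\cdot0.86)^2>0.86$, induction gives $\pi_0\ge0.86$. The response $f_0$ of this network thus satisfies $f_0(0)=0$ and $f_0(e)\ge0.86$ for $e\ne0$. By (12),

$$D:=\mathbb E_{\sigma_1}f_0-\mathbb E_{\sigma_0}f_0\ge0.84 .$$

**Step 4.** Put $J=1+\lfloor\log_3(1/(5\varepsilon))\rfloor$. Take $J$ blocks of $m$ inputs, each with its own copy of this network. Join their outputs by a binary tree with $2J-2$ links of probability 0.9, whose root is $X_n$.

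To sample $\nu_a$, draw bits $a_1,\dots,a_J$ uniformly subject to having parity $a$, and draw block $r$ from $\sigma_{a_r}$, independently for each $r$. Then

$$\nu_0-\nu_1=2^{1-J}(\sigma_0-\sigma_1)^{\otimes J},\qquad\text{so}\qquad\tau\le e^{-cJm^{1/3}}.$$

Condition on the links of the joining tree. The output is off with probability $\prod_r(1-f_0(e^{(r)}))$, where $e^{(r)}$ is block $r$ and the product runs over the blocks connected to the root. Its integral against $\nu_0-\nu_1$ vanishes if any block is disconnected, and equals $2^{1-J}D^J$ otherwise. Hence

$$\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=0.81^{J-1}\,2^{1-J}D^J\ge0.84\cdot3^{1-J}\ge4.2\,\varepsilon .$$

Choose $m$ as the largest power of 3 with $7mJ+2\le n$. If $\varepsilon\ge e^{-c_0n}$ for a sufficiently small constant $c_0$, and $n$ is large, then $m$ is large enough for Step 2. Moreover,

$$Jm^{1/3}\ge cn^{1/3}\log^{2/3}(1/\varepsilon).$$

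For $e^{-n}\le\varepsilon<e^{-c_0n}$, the bound obtained at accuracy $e^{-c_0n}$ still applies and has the required order. Together with (11), this proves:

**Theorem 4** *For all sufficiently large $n$ and all $e^{-n}\le\varepsilon\le1/5$, predicting $P(X_n=1\,\|\,X_1=X_2=0)$ to accuracy $\varepsilon$ on the generative models in $\mathcal M_n(2,0.9,1/2)$ requires $\exp(cn^{1/3}\log^{2/3}(1/\varepsilon))$ samples in total. This holds even if all link probabilities are known and the procedure may adaptively sample any intervention that does not set both $X_1$ and $X_2$ to 0.*

The masks have many children only so that the queried intervention can be small. If each input has its own pair of masks, all with the same disturbance, then in-degrees and out-degrees are at most two. The same proof gives the same bound for predicting the effect of switching off all masks from passive data and single-variable experiments.

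## 6 NEGATIVE CAUSES

A generative network can only compute mixtures of constants and ORs of its disturbances, which is what made the subexponential algorithm possible. With negative causes, a network can decode an error-correcting code. We use this to hide one bit in the disturbances, so that it is unreadable under the mask and appears at the output when the mask is lifted.

Give the links from the masks the parameter $-0.9$, and complement $E_1$ and $E_2$. Step 1 of Section 5, including (11), then applies to the intervention $X_1=X_2=1$. The readout will be assembled from the following components, obtained in Appendix A by the method of von Neumann (1956).

> **Reliable formulas.** Every Boolean formula of depth $D$ with binary AND and OR gates and with NOT gates can be computed, with error probability at most 0.05 on each input, by a readout network with at most $C^D$ variables, at most two parents per variable, and all link parameters $-0.9$.

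The obvious choice is to hide the bit as the parity of $m$ inputs. However, in the standard model of noisy circuits, parity requires $\Omega(m\log m)$ gates (Gács and Gál, 1994), and a logarithmic overhead would not match Theorem 3. We need a decoder of linear size. We obtain one by iterating polynomial secret sharing (Shamir, 1979; McEliece and Sarwate, 1981) with growing block lengths. Growing block lengths are also used to keep overhead constant in fault-tolerant computation (Yamasaki and Koashi, 2024).

**Step 1.** We first define the encoding. For $l\ge1$, let

$$k_l=2^{l+3},\qquad s_l=5\cdot2^{l-1}.$$

A *level-$l$ symbol* is a string of $s_l$ bits, identified linearly with an element of the field of size $2^{s_l}$. Fix $k_l$ distinct nonzero points of this field.

A level-$(l+1)$ symbol is a pair $(\alpha_0,\alpha_1)$ of level-$l$ symbols. To *share* it, draw $\alpha_2,\dots,\alpha_{k_l-3}$ uniformly and evaluate $\sum_r\alpha_ry^r$ at the $k_l$ points. This has two properties.

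- Any $k_l-4$ shares are uniform, whatever the shared symbol. Indeed, the random coefficients enter these shares through an invertible scaled Vandermonde matrix.
- One wrong share can be corrected, since distinct polynomials of degree at most $k_l-3$ differ in at least three of the points.

Starting from a symbol at level $L+1$ and sharing repeatedly with independent randomness gives a tree with $M=k_1\cdots k_L$ leaves. Each leaf holds five bits.

Take $T$ such trees, where $1\le T\le k_{L+1}$. Draw their root symbols uniformly, subject to their first bits having parity $a$. Let $\nu_a$ be the distribution of the $5TM$ leaf bits. Every integer $m\ge16$ satisfies $m/2\le TM\le m$ for some choice of $L\ge1$ and $T$.

**Step 2.** Next we bound $\tau$. Condition on which bits are overwritten. Call a leaf *exposed* if at least one of its bits is not overwritten. Call a node of level $l+1$ exposed if at least $k_l-3$ of its children are exposed.

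If a node is not exposed, the law of the observed bits below it does not depend on its symbol. This is clear for a leaf. For an internal node, the subtrees are independent given the children's symbols. The unexposed children contribute fixed laws by induction. There are at most $k_l-4$ exposed children, so their symbols are uniform. This proves the claim.

Any $T-1$ root symbols are uniform under both $\nu_0$ and $\nu_1$. Hence the observations have the same law unless all $T$ roots are exposed. An exposed root requires at least

$$\prod_{l=1}^L(k_l-3)\ge M\Big(1-\sum_{l\ge1}\frac3{k_l}\Big)=\frac58M$$

exposed leaves in its tree. Leaves are exposed independently with probability $1-0.9^5<0.41$. Since $5/8-0.41>0.2$, Hoeffding's inequality gives

$$\tau\le e^{-0.08\,TM}. \tag{13}$$

**Step 3.** We now build the decoder. For each node of level $l+1$ and each of its $2s_l$ bits, introduce a *bundle* of $k_l+1$ readout variables. The *reading* of the node is the string of majority values of its bundles. The reading of a leaf is given directly by its five inputs.

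Consider the following Boolean function of the children's bundles. First compute the children's readings. For each of the $k_l$ ways of omitting one child, test whether the remaining readings lie on a polynomial of degree at most $k_l-3$. Output 1 if some test succeeds and the required bit of that polynomial's $(\alpha_0,\alpha_1)$ is 1.

If at most one reading is wrong, some test succeeds. Every successful test then involves at least $k_l-2$ correct shares, so it recovers the true polynomial. The function therefore returns the correct bit.

The tests are systems of linear equations over $\mathbb F_2$, and the recovered bits are parities. Majority of $w$ bits has formulas of depth $O(\log w)$ (Valiant, 1984). The whole function thus has depth $O(\log(k_ls_l))=O(l)$. Let each variable in the bundle be the output of its own reliable network for this function. Finally, let $X_n$ be the output of a reliable network for the parity of the first bits of the $T$ root readings. This last formula has depth $O(L)$.

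A node of level $l+1$ costs at most $C^l$ variables. There are $TM/(k_1\cdots k_l)\le TM\,2^{-l^2/2}$ such nodes. The size of the decoder is therefore at most

$$TM\sum_{l\ge1}C^l2^{-l^2/2}+C^L=O(TM). \tag{14}$$

**Step 4.** It remains to bound the decoding error. Fix an input vector in the support of $\nu_a$. Given the children's bundles, the variables of a bundle are independent, and each differs from the function it computes with probability at most 0.05. Their majority differs with probability at most

$$(2\sqrt{0.05})^{k_l+1}\le2^{-k_l-1}.$$

Let $p_l$ be the largest probability that a level-$l$ node has a wrong reading. Different subtrees use different links, so

$$p_1=0,\qquad p_{l+1}\le\tfrac12k_l^2p_l^2+s_l2^{-k_l}.$$

We have $s_l=5k_l/16$, and $10k^3\le2^k$ for $k\ge16$. The last term is thus at most $1/(32k_l^2)$. Since $k_{l+1}=2k_l$, induction gives $p_l\le1/(4k_l^2)$. The output differs from $a$ with probability at most

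$$0.05+Tp_{L+1}\le0.05+\frac1{4k_{L+1}}<0.06 .$$

Hence $\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f\ge0.88>4\varepsilon$ for $\varepsilon\le1/5$. By (14), we can take $TM\ge cn$. Combining (11) and (13) yields:

**Theorem 5** *For all sufficiently large $n$, predicting $P(X_n=1\,\|\,X_1=X_2=1)$ to accuracy $1/5$ on $\mathcal M_n(2,0.9,1/2)$ requires $\exp(cn)$ samples in total. This holds even if all link parameters are known and the procedure may adaptively sample any intervention that does not set both $X_1$ and $X_2$ to 1.*

In Theorems 4 and 5, the queried values of $(X_1,X_2)$ occur in half of all passive samples, so the difficulty is not that the treatment is rare. Nor does it rest on zeros in the disturbance distribution. Mixing both disturbance distributions with the uniform distribution, at weight 0.01, gives them full support. It multiplies the distances and the gaps by 0.99, which leaves both proofs intact.

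## 7 CONCLUSION

We have determined the worst-case sample complexity of prediction in confounded noisy-OR models of bounded in-degree, up to constants in the exponent. The links can be learned from logarithmically many samples per experiment, yet knowing them exactly does not make the effect of a two-variable intervention cheap to predict. Performing that intervention would settle the question with $O(\varepsilon^{-2})$ samples. Experimental designs that are equivalent for identification can therefore differ exponentially in cost. Two distinctions that identifiability ignores govern this cost: whether variables are switched on or off, and whether negative causes are present.

The lower bounds are asymptotic, and we have not optimized their constants. It remains open (i) what the links cost to learn when the in-degree is unbounded, (ii) whether the dependence on $n$ in Theorem 2 is optimal, and (iii) whether interventions on a bounded number of variables are always cheap to predict when out-degrees are also bounded.

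### References

Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. In *NeurIPS 2018*.

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A., and Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. In *ICML 2020*.

Bun, M. and Thaler, J. (2013). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. In *ICALP 2013*.

De, A., O'Donnell, R., and Servedio, R. A. (2020). Sharp bounds for population recovery. *Theory of Computing*, 16(6).

Feng, S. and Chen, W. (2021). Causal inference for influence propagation: Identifiability of the independent cascade model. arXiv:2107.04224.

Flammia, S. T. and O'Donnell, R. (2021). Pauli error estimation via population recovery. *Quantum*, 5:549.

Gács, P. and Gál, A. (1994). Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Transactions on Information Theory*, 40(2):579–583.

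Gordon, S. L., Kumar, V. M., Schulman, L. J., and Srivastava, P. (2021). Condition number bounds for causal inference. In *UAI 2021*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2011). Noisy-OR models with latent confounding. In *UAI 2011*. arXiv:1202.3735.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD 2003*.

McEliece, R. J. and Sarwate, D. V. (1981). On sharing secrets and Reed–Solomon codes. *Communications of the ACM*, 24(9):583–584.

Moore, E. F. and Shannon, C. E. (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: Applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, 79(4):586–593.

Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *STOC 2017*.

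Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In *COLT 2017*.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 23(8):2379–2412.

Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI 2020*.

Schulman, L. J. and Srivastava, P. (2016). Stability of causal inference. In *UAI 2016*.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22(11):612–613.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3):363–366.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

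Yamasaki, H. and Koashi, M. (2024). Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nature Physics*, 20:247–253.

## A DETAILS OF THE RELIABLE FORMULAS

Rewrite the formula using NAND and NOT, which at most doubles its depth. A NAND whose two arguments are the same input variable is treated as a NOT. Fix the input values, and suppose inductively that the arguments of a gate are computed with error at most 0.05 by networks with disjoint sets of readout variables. Their outputs are then independent.

Add a variable with zero disturbance and with links of parameter $-0.9$ from these outputs. If they are off with probabilities $s$ and $s'$, the new variable is off with probability

$$(1-0.9s)(1-0.9s').$$

For a NOT gate only the first factor is present. In both cases, the new variable is off with probability at most $1-0.9\cdot0.95=0.145$ when the correct value is 1. It is off with probability at least $0.955^2>0.912$ when the correct value is 0.

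To restore the accuracy, take two disjoint copies of the network built so far, and make their outputs the parents of a new variable of the same kind. This maps the probability $s$ of being off to $\varphi(s)=(1-0.9s)^2$. The map $\omega=\varphi\circ\varphi$ is increasing on $[0,1]$, and direct calculation gives

$$\omega(0.145)<0.103,\qquad\omega(0.103)<0.068,\qquad\omega(0.068)<0.05,$$

$$\omega(0.912)>0.943,\qquad\omega(0.943)>0.95,\qquad\omega(0.95)>0.95 .$$

Six restoring stages therefore bring the error back to at most 0.05.

Let $S_D$ be the largest number of readout variables used for a NAND/NOT formula of depth $D$. Each restoring stage changes the size from $S$ to $2S+1$. Thus $S_0=0$ and $S_{D+1}+1\le64(2S_D+2)$, which gives $S_D<128^D$.
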